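# When can preconditioning rescue an empty AE under-approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AE extensions of Goubault and Putot under-approximate the image of a function from $\mathbb R^m$ to $\mathbb R^n$ by assigning each input to one output, the other outputs treating it as a disturbance. The result may be empty, and preconditioning is the usual remedy. We study when some preconditioner succeeds, that is, gives a full-dimensional skewed box. We treat linear maps of rank $n$, which govern the behaviour of $C^1$ maps on small boxes around regular points. Success is possible for almost all such maps exactly when $n\le 2$ or $m\le n+1$. If inputs may be shared fractionally among outputs, it is possible for all such maps when $n\le 3$ or $m\le n+2$, and for at most finitely many other pairs $(n,m)$. If input ranges may also be reduced, it is always possible, but the worst-case factor by which the image must be scaled to fit in the certified box is $n^{-n/2+o(n)}$. The obstructions concern exact robust ranges, so higher-order scalar extensions cannot remove them.

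## 1. Introduction

Proving that a set of states is reachable requires solving several equations with the same inputs. Goubault and Putot [GP20, GP21] reduce this to scalar problems. Each input is quantified existentially for one output and universally for the others, and the product of the resulting robust ranges is included in the image.

Precision is lost in two places. The robust ranges are only approximated, which [GP21] addresses with Taylor and quadrature formulae. The change of quantifiers also has a cost, and can make the product empty. For this, [GP21] preconditions the outputs and describes the remedy as partial. When $m=n$, the inverse Jacobian always works on small boxes around a regular point. Control inputs, however, lead to $m>n$. We therefore ask: *if the preconditioner and the assignment are chosen optimally, and the robust ranges are computed exactly, must the result have an interior?*

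#### Contents and contributions

All results below are for linear maps of rank $n$.

- Section 2 recalls the method. Section 3 extends it by letting inputs be shared or reduced, and transfers the linear analysis to $C^1$ maps on small boxes.
- Section 4 answers the question for the original method (Theorem 1) and for shared inputs (Theorem 2). With sharing and $n\le3$, a fixed fraction of the image is certified whatever the number of inputs. For $n=2$ the best fraction is $\sqrt2-1$.
- Section 5 shows that reducing input ranges always restores success, with worst-case ratio $n^{-n/2+o(n)}$ over all $m$ (Theorem 3). In comparison, the image always contains a skewed box of ratio $1/n$.
- Section 6 applies this to the two reachability methods of [GP21], for linear systems with inputs.

#### Related work

Goldsztejn and Jaulin [GJ10] under-approximate images when $m=n$, and Mullier et al. [MGKP13] handle other dimensions through a square submatrix of the Jacobian. The assignment of inputs comes from [GP20] and is extended to arbitrary quantifier alternations in [GP23]. Its conservatism is discussed in [GHP26, Section 3.3.3], which also points to zonotopic methods that avoid it. Our obstructions do not apply to those methods, nor to preconditioning of the inputs as in [Go05]. We know of no earlier guarantee or obstruction for the best output preconditioner when $m>n$.

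Several of our tools are borrowed. Reading the concentration of kernel vectors from a symmetric polytope, and bounding it by coherence, are standard in sparse recovery [FR13]. The planar case reduces to the James constant [GL90]. The three-dimensional case uses a characterization of inner product spaces [BFS02]. The bound on solid angles through normal cones in Section 5 adapts an argument for simplices from [KKPPT15], where the idea is credited to Kallus.

#### Notations

Inputs are scaled to $\mathbf x=[-1,1]^m$. An interval with reversed bounds is empty. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\sigma$ for the uniform probability on $S^{n-1}$.

Let $\mathcal M_{n,m}$ be the set of $n\times m$ matrices of rank $n$, and $d=m-n$. For $A\in\mathcal M_{n,m}$ with columns $a_j$, the image is $Z=A\mathbf x$. The norm with unit ball $Z$ is $\|\cdot\|_Z$, and its dual norm is $h(c)=\sum_j|\langle c,a_j\rangle|$. The *column measure* $\mu_A$ is the probability measure giving mass proportional to $|a_j|$ to each of $\pm a_j/|a_j|$. A Gaussian matrix has independent standard normal entries.

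## 2. Background: joint ranges from robust ranges

The robust range of a scalar function $g(w,u)$ is $\{z:\forall w\ \exists u,\ z=g(w,u)\}$. For a linear form on a centred box it equals $[-(\alpha-\beta),\alpha-\beta]$, where $\alpha$ and $\beta$ are the largest contributions of $u$ and of $w$.

For $f:\mathbb R^m\to\mathbb R^n$, the method of [GP21, Sections 2.2 and 4.1] chooses an invertible matrix $C$ and a map from inputs to outputs. It under-approximates the robust range of $(Cf)_i$ by an interval $\mathbf z_i$, with only the inputs mapped to $i$ quantified existentially. It returns the skewed box $C^{-1}(\mathbf z_1\times\dots\times\mathbf z_n)$.

## 3. Generalization to shared and reduced inputs

### 3.1 Allocations

**Definition 1.** An *allocation* is a matrix $p\in[0,1]^{n\times m}$ whose column sums $t_j=\sum_ip_{ij}$ are at most $1$. It is a *sharing* if all $t_j=1$. It is an *assignment* if, moreover, its entries are $0$ or $1$.

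We write $x_j=\sum_i x_{ij}$ with $|x_{ij}|\le p_{ij}$, and quantify $x_{ij}$ existentially for output $i$ only. Assignments give the original method. General allocations can also shrink or freeze inputs. The mean-value extension of [GP20] carries over.

**Proposition 1.** *Let $g:\mathbf x\to\mathbb R^n$ be $C^1$, with $0\le\underline\nabla_{ij}\le|\partial_jg_i|\le\overline\nabla_{ij}$ on $\mathbf x$, and let $p$ be an allocation. If all the numbers*
$$r_i=\sum_j\big(p_{ij}\underline\nabla_{ij}-(t_j-p_{ij})\overline\nabla_{ij}\big)$$
*are non-negative, then $g(0)+\prod_i[-r_i,r_i]\subseteq g(\mathbf x)$.*

*Proof.* Let $s_{ij}$ be the constant sign of $\partial_jg_i$ if $\underline\nabla_{ij}>0$, and $0$ otherwise. For $y\in[-1,1]^n$ put $x_j(y)=\sum_ip_{ij}s_{ij}y_i$, so that $x(y)\in\mathbf x$. By the mean-value theorem, $g_i(x(y))-g_i(0)$ is at least $r_i$ when $y_i=1$ and at most $-r_i$ when $y_i=-1$. The Poincaré–Miranda theorem concludes. ∎

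For a fixed preconditioner, the radii are linear in $p$, so sharings and allocations can be optimized by linear programming.

### 3.2 The best achievable ratio

Let $f(x)=Ax$, let $c_i$ be the rows of $C$, and put $b_i=A^{\top}c_i$. The exact robust range of output $i$ is $[-r_i,r_i]$, where
$$r_i=\sum_j(2p_{ij}-t_j)\,|b_{ij}|. \tag{1}$$

**Definition 2.** The ratios $\rho_{\rm as}(A)\le\rho_{\rm sh}(A)\le\rho_{\rm al}(A)$ are the maxima of $\min_i r_i/h(c_i)$ over all non-zero $c_1,\dots,c_n$ and, respectively, all assignments, sharings or allocations.

Let $\rho$ be one of these ratios.

- If $\rho>0$, an optimal $C$ is invertible by Proposition 1, and $\rho$ is the largest number such that some certified skewed box contains $\rho Z$.
- If $\rho=0$, no certified set has an interior.
- If $\rho<0$, every certified set is empty.

By compactness, the ratios are continuous on $\mathcal M_{n,m}$. They are unchanged by invertible left multiplication, by permuting columns or changing their signs, and by appending zero columns.

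**Proposition 2.** *Let $f$ be $C^1$ near $x^0$, with $A=\nabla f(x^0)$ of rank $n$. Put $f_\varepsilon(x)=(f(x^0+\varepsilon x)-f(x^0))/\varepsilon$. Fix one of the three classes, with ratio $\rho=\rho(A)$, and let $\varepsilon\to0$.*

1. *If $\rho>0$, Proposition 1 with exact derivative bounds certifies a skewed box in $f_\varepsilon(\mathbf x)$ containing $(\rho-o(1))Z$.*
2. *There is $\delta_\varepsilon\to0$ such that, for every invertible $C$ and every $p$ in the class, the exact robust range of some $(Cf_\varepsilon)_i$ lies in $[-(\rho+\delta_\varepsilon)h(c_i),(\rho+\delta_\varepsilon)h(c_i)]$. If $\rho<0$, it is empty for small $\varepsilon$.*

*Proof.* The first claim holds because $\nabla f_\varepsilon\to A$ uniformly on $\mathbf x$. For the second, put $\delta_\varepsilon=\max_{\mathbf x}\|f_\varepsilon(x)-Ax\|_Z$ and choose $i$ with $r_i\le\rho h(c_i)$. The disturbances $x_{kj}=-p_{kj}\operatorname{sgn}b_{ij}$, $k\ne i$, force $(Cf_\varepsilon)_i\le r_i+\delta_\varepsilon h(c_i)$. The opposite disturbances give the lower bound. ∎

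Thus a negative ratio defeats every sound scalar extension, of any order, on small boxes.

### 3.3 Three reformulations

**Lemma 1.** *We have $\rho_{\rm sh}(A)=\max\min_i 2\|Au_i\|_Z-1$, the maximum being over $u_1,\dots,u_n\in\mathbb R^m$ with $\sum_i|u_{ij}|\le1$ for all $j$. Restricting the entries to $\{0,\pm1\}$ gives $\rho_{\rm as}(A)$.*

*Proof.* For a sharing, $r_i+h(c_i)=2\max\{\langle c_i,Au\rangle:|u_j|\le p_{ij}\}$. Maximize over $h(c_i)=1$, and then over $p$. ∎

Next, when $d\ge1$, let $W$ be a $d\times m$ matrix whose kernel is the row space of $A$. Every $W$ of rank $d$ arises in this way. The admissible $b_i$ in (1) are exactly the non-zero vectors of $\ker W$. Let $w_j$ be the columns of $W$ and $K=\operatorname{conv}\{\pm w_j\}$. Then
$$\|w\|_K=\min\{\|y\|_1:Wy=w\}.$$

Finally, after deleting zero columns and multiplying on the left, $A$ can be put in *Lewis position* [Le78]:
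$$a_j=\mu_j\theta_j,\qquad \mu_j>0,\qquad|\theta_j|=1,\qquad\sum_j\mu_j=1,\qquad\sum_j\mu_j\theta_j\theta_j^{\top}=I/n. \tag{2}$$
Up to scaling, this is the first-order condition for minimizing $\sum_j|Ta_j|$ subject to $\det T=1$.

## 4. Dimension thresholds for non-empty inner boxes

### 4.1 Assigned inputs

**Theorem 1.** *Let $m\ge n\ge1$.*

- *(a) $\rho_{\rm as}>0$ on all of $\mathcal M_{n,m}$ if and only if $n=1$ or $m=n$.*
- *(b) If $n\le2$ or $m\le n+1$, then $\rho_{\rm as}>0$ almost everywhere. Otherwise $\rho_{\rm as}<0$ on a non-empty open set.*
- *(c) For fixed $d\ge2$ and Gaussian $A$ of size $n\times(n+d)$, the probability that $\rho_{\rm as}(A)<0$ tends to $1$ as $n\to\infty$.*

*Proof.* *Positive cases.* The ratio is $1$ when $n=1$, and also when $m=n$, by taking $C=A^{-1}$.

If $d=1$, the scalars $w_j$ are proportional to the signed maximal minors of $A$. For almost every $A$, one $|w_k|$ is therefore strictly largest. Give each input $j\ne k$ its own output, with $b=e_j-(w_j/w_k)e_k$. Its radius is at least $1-|w_j/w_k|>0$.

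If $n=2$, put $v=A\mathbf 1$. For almost every $A$, all $\det(v,a_j)$ are non-zero. Let $s$ be the vector of their signs. Then $As$ is the only maximizer of $\det(v,\cdot)$ on $Z$, so $As\pm v\notin Z$. Apply Lemma 1 to $(s+\mathbf 1)/2$ and $(s-\mathbf 1)/2$.

*Negative cases.* Suppose that all $r_i\ge0$. Each output owns at least one input, so at most $d$ outputs own several. Hence at least $m-2d$ inputs $j$ are the sole input of their output. For each of them, some non-zero $b\in\ker W$ satisfies $|b_j|\ge\sum_{k\ne j}|b_k|$, and so
$$w_j\in\operatorname{conv}\{\pm w_k:k\ne j\}. \tag{3}$$
If all $r_i>0$, these inputs also satisfy $\|w_j\|_K<1$.

For $n\ge2$ and $d=1$, the choice $W=(1,\dots,1)$ thus gives $\rho_{\rm as}\le0$. For $n\ge3$ and $d=2$, pairwise non-parallel unit vectors $w_j$ never satisfy (3), which gives $\rho_{\rm as}<0$. Appending zero columns and using continuity completes (a) and (b).

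For (c), the row space of $A$ has the same law as the kernel of a Gaussian $W$. For each unit $y$, almost surely $\max_{j\le m}|\langle y,w_j\rangle|/\sqrt{2\log m}\to1$. Applying this to a countable dense set of $y$ shows that $K/\sqrt{2\log m}$ tends to the unit ball. Since $d\ge2$, the number of vertices of $K$ tends to infinity. The points $\pm w_j$ are almost surely distinct, so eventually more than $2d$ indices violate (3). ∎

**Example 1.** Let
$$f(x)=(5x_1+3x_4+4x_5,\ \ 5x_2+4x_4+3x_5,\ \ 5x_3+3x_4-4x_5).$$
Its image contains $[-5,5]^3$. We may take for the $w_j$ the five unit vectors $-(3,4)/5$, $-(4,3)/5$, $-(3,-4)/5$, $(1,0)$ and $(0,1)$. The original method therefore returns the empty set for every preconditioner and every assignment. Sharing $x_4$ and $x_5$ equally, with $C=I$, certifies $[-8/3,8/3]^3$.

### 4.2 Shared inputs

**Theorem 2.**

- *(a) If $n=2$, then $\rho_{\rm sh}\ge\sqrt2-1$ on every $\mathcal M_{2,m}$, and no larger constant is valid for all $m$.*
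- *(b) There is an absolute constant $\rho_3>0$ such that $\rho_{\rm sh}\ge\rho_3$ on every $\mathcal M_{3,m}$.*
- *(c) If $m\le n+2$, then $\rho_{\rm sh}>0$ on $\mathcal M_{n,m}$.*
- *(d) For all but finitely many pairs with $n\ge4$ and $m\ge n+3$, $\rho_{\rm sh}<0$ on a non-empty open subset of $\mathcal M_{n,m}$. For fixed $n\ge4$ and Gaussian $A$, the probability that $\rho_{\rm sh}(A)<0$ tends to $1$ as $m\to\infty$.*

We prove (a) here and the other parts in the next three subsections.

*Proof of (a).* The constraint of Lemma 1 says that $u_1\pm u_2\in\mathbf x$. Hence
$$\rho_{\rm sh}(A)+1=\max_{v,v'\in Z}\min(\|v+v'\|_Z,\|v-v'\|_Z).$$
This is the James constant of the norm, which is known to be at least $\sqrt2$ [GL90]. Indeed, continuity gives $v,v'\in\partial Z$ for which both norms equal some $\ell$, and the pair $(v\pm v')/\ell$ then gives $2/\ell$. When the polygons $Z$ tend to a disc, the constant tends to $\sqrt2$ by the parallelogram law. ∎

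### 4.3 Three outputs

To obtain a bound independent of $m$, we allow a continuum of inputs. Let $\mu$ be a finite even measure on $S^2$, not supported in a plane. For bounded Borel functions $s$, put
$$V(s)=\int s(a)\,a\,d\mu(a),\qquad Z=\{V(s):|s|\le1\}.$$
Then $Z$ is a convex body with support function $h(c)=\int|\langle c,a\rangle|\,d\mu$. The subdifferential of $h$ is $\partial h(c)=\{v\in Z:\langle c,v\rangle=h(c)\}$.

A *median* of three points of a normed space is a minimizer of the sum of the distances to them. We use three published facts.

- **(F1)** A real normed space of dimension at least three, in which every triple has a median in its convex hull, is an inner product space [BFS02]; see also [Pa23].
- **(F2)** In a normed plane, every triple has a median in its convex hull [WH73].
- **(F3)** The function $h$ determines the even measure $\mu$ [Sc14, Section 3.5].

**Lemma 2.** *There are Borel functions $u_1,u_2,u_3$ with $\sum_i|u_i|\le1$ and $\|V(u_i)\|_Z>1/2$ for each $i$.*

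*Proof.* *Euclidean case.* Suppose that $h$ comes from an inner product. For an invertible $T$, weighting $\mu$ by $|Ta|$ and transporting it by $a\mapsto Ta/|Ta|$ replaces $Z$ by $TZ$ and preserves the statement. By (F3) we may thus assume $\mu=\sigma$, so that $Z$ is the ball of radius $1/2$.

Let $u_i(a)$ be the sign of the $i$-th coordinate of $a$ where this coordinate is largest in absolute value, and $0$ elsewhere. This region contains the two caps $|\langle e_i,a\rangle|>1/\sqrt2$ and a further set of positive measure. Hence $\langle e_i,V(u_i)\rangle>\int_{1/\sqrt2}^1t\,dt=1/4$, as required.

*Non-Euclidean case: three points of $Z$.* By (F1), some triple $c_1,c_2,c_3$ has no median for the norm $h$ in its convex hull. It is not collinear, since the middle point would then be a median. By (F2), the sum of distances restricted to its plane $H$ has a minimizer in the convex hull. Translate this minimizer to $0$, and relabel so that $c_2,c_3$ form a basis of $H$.

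Since $0$ is optimal in $H$, there are $v_i\in\partial h(c_i)$ with $v_1+v_2+v_3\in H^\perp$. Since $0$ is not optimal in $\mathbb R^3$, no choice of these three subgradients sums to zero. It follows that
$$z_i\in\partial h(c_i)\text{ for all }i,\quad z_1+z_2+z_3\in H^\perp\quad\Longrightarrow\quad\|z_j+z_k\|_Z>1\text{ for all }j\ne k. \tag{4}$$
Otherwise $-z_j-z_k$ would lie in $Z$ and differ from the third point $z_i$ by an element of $H^\perp$. It would then lie in $\partial h(c_i)$ and give a zero sum.

*Removing the overlap.* Write $v_i=V(s_i)$ with $|s_i|\le1$. Then $s_i(a)\langle c_i,a\rangle=|\langle c_i,a\rangle|$ almost everywhere. Put
$$S=s_1+s_2+s_3,\qquad\eta=\operatorname{sgn}(S)\,(|S|-1)_+,\qquad s_1'=s_1-\eta,\qquad y=V(\eta).$$
Where $\eta>0$, we have $s_1'=1-s_2-s_3\in[-1,1]$. There also every $s_i>-1$, so that $\langle c_i,a\rangle\ge0$ almost everywhere. The case $\eta<0$ is symmetric. Thus $|s_1'|\le1$ and $\langle c_i,y\rangle\ge0$ for all $i$.

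Define
$$u_1=\tfrac12(s_2+s_3),\qquad u_2=\tfrac12(s_1'+s_3),\qquad u_3=\tfrac12(s_1'+s_2).$$
Maximizing $\pm u_1\pm u_2\pm u_3$ over the signs gives
$$\textstyle\sum_i|u_i|=\max(|s_1'|,|s_2|,|s_3|,|S-\eta|)\le1.$$
By (4), $\|V(u_1)\|_Z>1/2$. For $i=2,3$ we have $2V(u_i)=v_1+v_2+v_3-v_i-y$, so
$$-\langle c_i,2V(u_i)\rangle=h(c_i)+\langle c_i,y\rangle.$$
Hence $\|V(u_i)\|_Z\ge1/2$, strictly if $\langle c_i,y\rangle>0$.

*Making all three inequalities strict.* If $y\in H^\perp$, then $V(s_1')=v_1-y\in\partial h(c_1)$, and (4) applied to $v_1-y,v_2,v_3$ finishes the proof.

Otherwise $\langle c_2,y\rangle$ or $\langle c_3,y\rangle$ is positive, so at most one index $k$ has $\|V(u_k)\|_Z=1/2$. If there is one, choose $|s|\le1$ with $V(s)=2V(u_k)$. Multiply all $u_i$ by $1-\varepsilon$ and add $\varepsilon s$ to $u_k$. The constraint is preserved and the $k$-th norm becomes $(1+\varepsilon)/2$. The other two norms stay above $1/2$ for small $\varepsilon$. ∎

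*Proof of Theorem 2(b).* Take matrices $A_k$ in position (2) whose ratios tend to the infimum over all $\mathcal M_{3,m}$. Along a subsequence, $\mu_{A_k}$ converges weakly to an even probability measure $\mu$ with second moment $I/3$.

Apply Lemma 2 to $\mu$. We may take $(u_1,u_2,u_3)$ continuous, by approximating it in $L^1(\mu)$ and projecting onto the unit ball of $\ell_1^3$. Choose $c_i$ and $\delta>0$ with
$$2\langle c_i,V(u_i)\rangle>(1+\delta)h(c_i),\qquad i=1,2,3.$$
Both sides are integrals of continuous functions, so these inequalities hold for $\mu_{A_k}$ when $k$ is large. Lemma 1 with $u_{ij}=(u_i(\theta_j)-u_i(-\theta_j))/2$ gives $\rho_{\rm sh}(A_k)\ge\delta$. The infimum is therefore positive. ∎

### 4.4 Two surplus inputs

We use Gołąb's theorem: the boundary of a symmetric planar convex body has length at most $8$ in its own norm [Th96, Chapter 4].

*Proof of Theorem 2(c).* Append zero columns so that $d=2$. For fixed shares $p_j\in[0,1]$ of one output, the radius $\sum_j(2p_j-1)|b_j|$ is $1$-Lipschitz in $b$ for the $\ell_1$ norm. We construct at least $m-2$ outputs of positive radius.

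If $\|w_j\|_K<1$, take $b=e_j-y$ with $Wy=w_j$ and $\|y\|_1<1$. Give this output the whole of input $j$. Its radius is at least $1-\|y\|_1>0$.

After sign changes, the remaining $w_j$ lie on a half-open half of $\partial K$. Cut this half into two half-open arcs of length at most $2$. Suppose that one arc carries $q+1\ge2$ of these points, labelled $w_1,\dots,w_{q+1}$ in order, with repetitions allowed. The numbers $\ell_i=\|w_{i+1}-w_i\|_K$ have sum less than $2$. We can thus choose
$$0=\tau_0<\tau_1<\dots<\tau_q=1,\qquad\tau_i-\tau_{i-1}>\ell_i/2.$$
For $1\le i\le q$, create an output with $b=e_i-e_{i+1}+y$, where $Wy=w_{i+1}-w_i$ and $\|y\|_1=\ell_i$. Give it the share $1-\tau_{i-1}$ of input $i$ and the share $\tau_i$ of input $i+1$. The shares of each input sum to $1$, and the radius is at least
$$(1-2\tau_{i-1})+(2\tau_i-1)-\ell_i>0.$$

On each arc, the number of outputs is at least the number of inputs minus one. This gives at least $m-2=n$ outputs in total. Keep $n$ of them and distribute any unused shares, which cannot decrease their radii. ∎

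### 4.5 Four outputs, three surplus inputs

Put $\phi(x)=2\|x\|_\infty-\|x\|_1$. For $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i\ge0$, equation (1) gives
$$\sum_i\lambda_ir_i\le\sum_jt_j\,\phi(\Lambda Ca_j). \tag{5}$$
We will use the fact that weak convergence of probability measures on the sphere is uniform over bounded, uniformly Lipschitz families of test functions.

**Lemma 3.** *For each $n\ge4$, $\rho_{\rm sh}(A)<0$ whenever $\mu_A$ lies in a suitable weak neighbourhood of $\sigma$.*

*Proof.* Normalize $|c_i|=1$ and take $\lambda=(1,1,1,1,0,\dots,0)$. By (5), it suffices to bound $\int\phi(\Lambda Ca)\,d\sigma$ by a negative number independent of $C$. The vectors $c_1,\dots,c_4$ lie in a four-dimensional subspace. By homogeneity and rotation invariance, we may integrate over its unit sphere instead, up to a positive factor depending only on $n$.

A coordinate $t$ on $S^3$ has density $\frac2\pi\sqrt{1-t^2}$. With $\tau=1/\sqrt2$,
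$$\mathbb E|t|=\frac4{3\pi},\qquad\mathbb E\big[|t|\mathbf 1_{|t|>\tau}\big]=\frac{\sqrt2}{3\pi},\qquad\mathbb P(|t|>\tau)=\frac12-\frac1\pi.$$
Therefore
$$\mathbb E\max_{i\le4}|\langle c_i,a\rangle|\le\tau+4\,\mathbb E(|t|-\tau)_+=\frac{4\sqrt2}{3\pi}+\frac{4/\pi-1}{\sqrt2}<0.8.$$
The integral over $S^3$ is at most $1.6-16/(3\pi)<0$. ∎

**Lemma 4.** *Suppose that the $w_j$ are unit vectors with $|\langle w_j,w_k\rangle|\le\cos\alpha$ for $j\ne k$, where $0<\alpha\le\pi/2$. If $n(1-\cos\alpha)\ge d$, then $\rho_{\rm sh}(A)\le0$. If $n(1-\cos\alpha)>d$, then $\rho_{\rm sh}(A)<0$.*

*Proof.* Consider one output, with vector $b\ne0$, radius $r$ and total share $P=\sum_jp_j$. After reordering and changing signs, $Wb=0$ reads
$$\beta_1w_1=\sum_{k\ge2}\beta_kw_k,\qquad\beta_1\ge\beta_2\ge\dots\ge0,$$
where $\beta_k=|b_k|$ and $\beta_2>0$. Let $\alpha_k\in[\alpha,\pi-\alpha]$ be the angle between $w_1$ and $w_k$. Projection on $w_1^\perp$ gives $\beta_2\sin\alpha_2\le\sum_{k\ge3}\beta_k\sin\alpha_k$. Projection on $w_1$ then gives
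$$\sum_{k\ge2}\beta_k-\beta_1=\sum_{k\ge2}\beta_k\tan\frac{\alpha_k}2\sin\alpha_k\ \ge\ 2\beta_2\tan\frac\alpha2\sin\alpha=2\beta_2(1-\cos\alpha).$$
Also $\sum_jp_j\beta_j\le\beta_1+(P-1)\beta_2$. Together these yield $r\le2\beta_2(P-2+\cos\alpha)$.

So $r\ge0$ requires $P\ge2-\cos\alpha$, strictly if $r>0$. The total shares of the $n$ outputs sum to $n+d$, and both claims follow. ∎

**Example 2.** The twelve vectors $(e_k\pm e_l)/\sqrt2$, $k<l$, of $\mathbb R^4$ have $\cos\alpha=1/2$. They define an $8\times12$ matrix for which no preconditioner and no sharing gives a box with an interior.

*Proof of Theorem 2(d).* On $S^2$, consider the northern parallels at latitudes $\alpha/2,3\alpha/2,\dots$. The parallel at latitude $\psi$ carries $2\pi\cos\psi/\alpha-O(1)$ equally spaced points at mutual angles at least $\alpha$. In total we obtain $2\pi/\alpha^2-O(1/\alpha)$ points. Together with their antipodes, they are at mutual angles at least $\alpha$.

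Take $\alpha^2=6.2/m$. Since $2\pi>6.2$, we can select $m$ of these points when $m$ is large. They span $\mathbb R^3$, because a great circle holds only $O(1/\alpha)$ of them. Moreover $(m-3)(1-\cos\alpha)\to3.1>3$. By Lemma 4, there is $n_0$ such that a negative example exists for $m=n+3$ whenever $n\ge n_0$. Zero columns extend it to all larger $m$.

For fixed $n\ge4$ and Gaussian columns, the law of large numbers gives $\mu_A\to\sigma$ almost surely. Lemma 3 then proves the probabilistic claim. It also covers all large $m$ for each $4\le n<n_0$. Only finitely many pairs remain, and continuity gives the open sets. ∎

## 5. Refinement: reducing the input ranges

Freezing $m-n$ suitable inputs leaves a square problem, so $\rho_{\rm al}$ is always positive. Unlike the ratio of this square problem, the optimal ratio has a lower bound independent of $m$. That bound is necessarily super-exponentially small in $n$.

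**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$,*
$$\Big(\frac c{\sqrt n}\Big)^n\ \le\ \inf_{m\ge n}\ \inf_{A\in\mathcal M_{n,m}}\rho_{\rm al}(A)\ \le\ n\Big(\frac{2\log(2n)}n\Big)^{(n-1)/2}.$$
*In particular, the infimum is $n^{-n/2+o(n)}$.*

*Proof.* *Lower bound: choice of a basis.* Assume (2), and regard $\mu=(\mu_j)$ as a probability on the $\theta_j$. Draw independently the columns $\xi_1,\dots,\xi_n$ of a matrix $\Theta$ from $\mu$. By Cauchy–Binet, $\mathbb E(\det\Theta)^2=n!/n^n\ge e^{-n}$. Put $\delta^2=e^{-n}/2$. Since $|\det\Theta|\le1$, the event $E=\{|\det\Theta|\ge\delta\}$ has probability at least $\delta^2$.

On $E$, the rows of $C=\Theta^{-1}$ have length at most $1/\delta$. We set
$$S_i=\{j:\|C\theta_j-e_i\|_1\le1/2\}.$$
Fix $i$ and condition on the $\xi_k$, $k\ne i$. If $E$ can still occur, they span a parallelotope of $(n-1)$-volume at least $\delta$. Let $\nu$ be a unit normal to it. Tile $\mathbb R^n$ by half-open parallelotopes with edges $\xi_k/(2n)$, $k\ne i$, and $\delta\nu/(2n^2)$. On $E$ we have $\|C\nu\|_1\le n/\delta$, so every $\theta_j$ in the tile of $\xi_i$ has $j\in S_i$.

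Each tile has diameter at most $1/2$ and volume at least $\delta^2/(n(2n)^n)$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence the number of tiles meeting the sphere is at most
$$L=n\,3^n(2\pi en)^{n/2}/\delta^2.$$
Put $\eta=\delta^2/(2nL)$. The probability that $\xi_i$ falls in a tile of mass less than $\eta$ is at most $L\eta$. Since $nL\eta<\mathbb P(E)$, some outcome in $E$ has $\mu(S_i)\ge\eta$ for all $i$. Fix such an outcome.

*Lower bound: choice of the allocation.* Let $Y_{ki}$ be the $\mu$-average of $|(C\theta_j-e_i)_k|$ over $j\in S_i$. The columns of $Y$ sum to at most $1/2$. Hence $\tau=\frac1{2n}\sum_{l\ge0}Y^l\mathbf 1$ is non-negative and $\|\tau\|_1\le1$.

Put $p_{ij}=\eta\tau_i/\mu(S_i)$ for $j\in S_i$, and $p_{ij}=0$ otherwise. This is an allocation, and
$$r_k\ge\eta\Big(\tau_k(1-Y_{kk})-\sum_{i\ne k}\tau_iY_{ki}\Big)=\frac\eta{2n}.$$
As $h(c_k)\le|c_k|\le1/\delta$, we obtain $\rho_{\rm al}(A)\ge\eta\delta/(2n)\ge(c/\sqrt n)^n$.

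*Upper bound: choice of weights.* Put $\kappa=(2\log(2n)/n)^{(n-1)/2}$. We show that every invertible $C$ with unit rows admits weights $\lambda_i>0$ of sum $1$ such that
$$\int\phi(\Lambda Ca)_+\,d\sigma(a)\le\kappa. \tag{6}$$
Let $q_i$ be the columns of $C^{-1}$. The convex function
$$s\longmapsto\int\max_i\big(s_i+\log|\langle q_i,y\rangle|\big)\,d\sigma(y)-\frac1n\sum_is_i$$
is invariant along $\mathbf 1$ and coercive on $\mathbf 1^\perp$. It is differentiable because ties have measure zero. At a minimizer, each index attains the maximum with probability $1/n$.

Take $\lambda_i$ proportional to $e^{-s_i}$ and put $g_i=q_i/\lambda_i$. Each set
$$N_i=\{y\in S^{n-1}:\langle g_i,y\rangle\ge|\langle g_k,y\rangle|\text{ for all }k\}$$
then has measure $1/(2n)$.

*Upper bound: solid angles.* For $a\in S^{n-1}$ write $x=\Lambda Ca$, so that $a=\sum_kx_kg_k$. Let $D_i$ be the set where $x_i\ge\sum_{k\ne i}|x_k|$. Then $\langle a,y\rangle\ge0$ for all $a\in D_i$ and $y\in N_i$.

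Let $\pi/2-\alpha$ be the angular radius of a cap of measure $1/(2n)$. The set $-D_i$ avoids the open $\pi/2$-neighbourhood of $N_i$. By the spherical isoperimetric inequality, $\sigma(D_i)$ is at most the measure of a cap of radius $\alpha$, which is at most $\frac12\sin^{n-1}\alpha$. The estimate $\sigma\{y_1\ge t\}\le e^{-nt^2/2}$ [Ba97, Lemma 2.2] gives $\sin^2\alpha\le2\log(2n)/n$. Thus $2\sigma(D_i)\le\kappa$.

The integrand of (6) vanishes outside the sets $\pm D_i$ and is at most $\lambda_i$ on $\pm D_i$. This proves (6).

Finally, take matrices with $\mu_A\to\sigma$, for instance Gaussian ones with $m\to\infty$. Their optimal $C$ are invertible, since $\rho_{\rm al}>0$. For unit $c_i$ we have $\int|\langle c_i,a\rangle|\,d\sigma\ge1/n$. Dividing (5) by $\sum_j|a_j|$ therefore gives
$$\rho_{\rm al}(A)\,(1/n-o(1))\le\kappa+o(1).\qquad∎$$

**Remark.** The loss comes from the quantifiers, and is not inherent in skewed boxes. Choose $v_i=As_i$, $s_i\in\mathbf x$, maximizing $|\det(v_1,\dots,v_n)|$. By Auerbach's classical argument, the parallelotope $Q=\frac1n\sum_i[-v_i,v_i]$ satisfies $Z/n\subseteq Q\subseteq Z$. The substitution $x=\frac1n\sum_iy_is_i$ gives a square problem, on which the original method certifies $Q$ exactly. Mixing the inputs thus improves the worst-case ratio from $n^{-n/2+o(n)}$ to at least $1/n$.

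## 6. Application to discrete-time systems with inputs

Consider
$$z^{k+1}=Fz^k+Gu^k,\qquad u^k\in[-1,1]^q,\qquad z^0\in B_0[-1,1]^n,$$
with $F$ and $B_0$ invertible. We take the two methods of [GP21, Section 5], with the controls as additional arguments. Method 1 advances the current inner box $B_k[-1,1]^n$ by applying the extension to $[FB_k,G]$. Method 2 applies it to the iterated map $[F^kB_0,F^{k-1}G,\dots,G]$.

**Corollary 1.** *With optimal preconditioners and sharings, the following hold.*

1. *If $q\le2$ or $n\le3$, Method 1 returns a full-dimensional skewed box at every step.*
2. *If $n\le3$, Method 2 returns at every step a skewed box containing the reachable set scaled by an absolute positive constant.*
3. *There is a system with $n=4$ and $F$ orthogonal for which Method 2 returns the empty set at all sufficiently late steps.*

*Proof.* The first two claims follow from Theorem 2(a)–(c), the case $n=1$ being trivial.

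For the third, identify $\mathbb R^4$ with $\mathbb C^2$. Take $F=\operatorname{diag}(e^{\mathrm i\omega_1},e^{\mathrm i\omega_2})$, with $\omega_1,\omega_2,\pi$ rationally independent. Let $G$ have columns $(\sqrt{l/q},\sqrt{1-l/q})$ for $1\le l\le q$. By Weyl's equidistribution theorem, the column measure of the iterated map tends, as $k\to\infty$, to the average $\sigma_q$ of the invariant measures on the tori $|z_1|^2=l/q$ of $S^3$. Since $|z_1|^2$ is uniform on $[0,1]$ under $\sigma$, we have $\sigma_q\to\sigma$ as $q\to\infty$. Fix a large $q$ and apply Lemma 3. ∎

## 7. Conclusion and future work

Output preconditioning cannot always repair an empty AE under-approximation. Sharing the inputs makes it succeed for all full-rank linear maps with at most three outputs or at most two surplus inputs, and neither number can be increased. Reducing the input ranges always works, but with a super-exponential worst-case loss.

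Three questions remain open here. We have not decided the finitely many pairs left by Theorem 2(d), such as $(4,7)$. The constant $\rho_3$ comes from compactness and is not explicit. Finally, we give no efficient algorithm for finding an optimal preconditioner.

## References

- [Ba97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publ. 31, 1997.
- [BFS02] C. Benítez, M. Fernández, M. L. Soriano. Location of the Fermat–Torricelli medians of three points. *Trans. Amer. Math. Soc.* 354, 2002.
- [FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- [GHP26] E. Goubault, N. Herath Mudiyanselage, S. Putot. Solving quantified constraint satisfaction problems with applications to control. HSCC 2026. arXiv:2610.39776.
- [GJ10] A. Goldsztejn, L. Jaulin. Inner approximation of the range of vector-valued functions. *Reliable Computing* 14, 2010.
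- [GL90] J. Gao, K.-S. Lau. On the geometry of spheres in normed linear spaces. *J. Austral. Math. Soc. Ser. A* 48, 1990.
- [Go05] A. Goldsztejn. A right-preconditioning process for the formal-algebraic approach to inner and outer estimation of AE-solution sets. *Reliable Computing*, 2005.
- [GP20] E. Goubault, S. Putot. Robust under-approximations and application to reachability of non-linear control systems with disturbances. *IEEE Control Systems Letters* 4, 2020.
- [GP21] E. Goubault, S. Putot. Tractable higher-order under-approximating AE extensions for non-linear systems. arXiv:2101.11536.
- [GP23] E. Goubault, S. Putot. Guaranteed approximations of arbitrarily quantified reachability problems. arXiv:2309.07662.
- [KKPPT15] R. Karasev, J. Kynčl, P. Paták, Z. Patáková, M. Tancer. Bounds for Pach's selection theorem and for the minimum solid angle in a simplex. *Discrete Comput. Geom.* 54, 2015.
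- [Le78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.
- [MGKP13] O. Mullier, E. Goubault, M. Kieffer, S. Putot. General inner approximation of vector-valued functions. arXiv:1310.1709.
- [Pa23] T. Pakhrou. Location problem and inner product spaces. *J. Funct. Anal.* 285, 110078, 2023.
- [Sc14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- [Th96] A. C. Thompson. *Minkowski Geometry*. Cambridge University Press, 1996.
- [WH73] R. E. Wendell, A. P. Hurter. Location theory, dominance, and convexity. *Operations Research* 21, 1973.
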